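# The Minimax Regret of Periodic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the periodic bandit problem of Oh, Meetoo Appavoo and Gilbert, a player with $K$ arms and $T$ time steps faces a possibly adaptive adversary. She competes with every policy that follows a pattern from a set $F$, where each pattern has at most $P$ labels. Their algorithm, Periodic EXP4, has regret $O(\sqrt{PKT\log K+KT\log|F|})$. Their lower bound is smaller by a factor of $\sqrt{\log K}$ when $K\le P$, and can be smaller by $\sqrt K$ otherwise.

We improve both bounds until they meet. For all $K,P\ge2$ and $M,T\ge1$, the minimax regret for the hardest set of at most $M$ patterns is

$$\Theta\Big(\min\Big\{T,\ \sqrt{PKT\log\min\{K,M+1\}+KT\log M}\Big\}\Big),$$

and a polynomial-time algorithm attains it. We also determine the minimax regret, up to universal constants, for every individual set of periods. For the periods $1,\dots,P$ it is $\Theta(\min\{T,\sqrt{PKT\log\min\{K,P\}}\})$.

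## 1 Introduction

A player in a *multi-armed bandit* problem repeatedly chooses one of $K$ arms and sees only the reward of that arm. Even against an adversary, she can come within $O(\sqrt{KT})$ of the best single arm over $T$ steps [2, 3].

The best single arm is a poor benchmark when rewards run in cycles. Consider a phone choosing among wireless networks whose loads follow the working day. Every network may be mediocre on average, although a timetable that switches between them does very well. Oh, Meetoo Appavoo and Gilbert [1] therefore introduced *periodic regret*, whose benchmark is the best timetable that follows one of several candidate patterns.

If there is one pattern with $P$ labels, the problem splits into $P$ ordinary bandit problems, and regret $O(\sqrt{PKT})$ is possible. With several patterns, the guarantee in [1] is at least $\sqrt{\log K}$ times larger, however few patterns there are. This factor could be a weakness of exponential weights, as it is for ordinary bandits, or it could be the price of not knowing the pattern. We show that the answer depends on how many patterns with many labels compete with one another.

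### 1.1 Contributions

Let $P_1\ge P_2\ge\dots\ge P_{|F|}$ be the numbers of labels of the patterns in $F$, and define

$$\Lambda(F)=\max_j\,P_j\ln\min\{K,j+1\},\qquad D(F)=\Lambda(F)+\ln|F|. \tag{1}$$

Our first result is a polynomial-time algorithm, Periodic BE, with regret $O(\sqrt{KT\,D(F)})$ for every $F$ (Theorem 1). The order of this bound is never worse than that of Periodic EXP4. It is better by an unbounded factor when $\log(|F|+1)=o(\log K)$, and it charges less for patterns with few labels.

Our second result is that this bound is optimal for *every* set of periods, at every horizon at which it is smaller than $T$ (Theorem 3). The minimax regret therefore depends, up to constants, on the sizes of the periods and not on their divisibility relations.

Our third result is a matching lower bound for general patterns, for all values of $K$, $P$, $|F|$ and $T$ (Theorem 4). This closes the gap left in [1], including the case $P<K$.

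## 2 Related work

Competing with the best of several partitions was studied by Maillard and Munos [4] and appears as the "best context set" problem in [5, Section 4.2.1]. The best previous bounds we know for this problem are those of [1]. Chen, Wang and Wang [6] study stochastic rewards with periodic means, with bounds that hold up to logarithmic factors.

Periodic bandits are a case of bandits with expert advice, with up to $N=|F|K^P$ experts. EXP4 has regret $O(\sqrt{KT\log N})$ [2], and Kale [7] improved this to $O(\sqrt{KT\log(N/K)})$. For $N=|F|K^P$ and $P\ge2$, the two bounds have the same order. Our algorithm can be viewed as obtaining Kale's saving of $\log K$ once for each label.

Seldin and Lugosi [8] proved a lower bound of $\Omega(\sqrt{KT\log N/\log K})$. Ito [9] and Cesa-Bianchi et al. [10], building on [11], matched Kale's bound for restricted players. Chase, Ito and Mehalel [12] matched it for all players, using advice that reacts to the player. These results do not settle the periodic problem, in which the advice is fixed in advance and the number of experts can be misleading: a single pattern has $K^P$ experts but regret $O(\sqrt{PKT})$.

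Our lower bounds borrow two ideas. The grouping of arms into pairs, one of which is special, comes from [9, 12]. An adversary that withdraws a bonus from an arm that has been examined too closely was used by Bacchiocchi, Cesari and Colomboni [13]. They prove a $\sqrt{KT\log K}$ lower bound on realized regret in ordinary bandits, where the benchmark arm is chosen after play. That bound is false for pseudo-regret, which is the measure used here.

Our upper bound uses the standard local-norm analysis of follow-the-regularized-leader [14]. The two-level form of the regularizer is modeled on dilated entropies [15].

## 3 Periodic Bandit Problem

We use the model of [1]. Write $[n]=\{1,\dots,n\}$, and let $K\ge2$. At each step $t\in[T]$, the adversary sets rewards $x_i(t)\in[0,1]$ for $i\in[K]$. These may be random and may depend on earlier steps. Simultaneously, the player picks an arm $a(t)$. She then observes $x_{a(t)}(t)$.

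### 3.1 Generalized Periodic Regret

A pattern, or *partition function*, is a map $f$ that gives each time step a label. It has $P_f=|f([T])|$ labels, and two patterns that differ only in the names of their labels are identified. A nonempty set $F$ of patterns is known to the player. It defines the policies

$$\Pi_F=\{\theta\circ f:\ f\in F,\ \theta:f([T])\to[K]\}.$$

The regret is the pseudo-regret

$$R_F(T)=\max_{\pi\in\Pi_F}E\Big[\sum_{t=1}^T\big(x_{\pi(t)}(t)-x_{a(t)}(t)\big)\Big].$$

The minimax regret $R_F^*(T)$ is the infimum over algorithms of the supremum of $R_F(T)$ over adversaries. Clearly $R_F^*(T)\le T$.

### 3.2 Sets of Periods

The pattern of period $\tau\in[T]$ labels step $t$ by $t\bmod\tau$, and so has $\tau$ labels. Periods larger than $T$ give the same pattern as $T$. A *set of periods* is a set $F$ of patterns of this kind.

Throughout, $\operatorname{avg}$ denotes a uniform average over a finite set.

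## 4 The Periodic BE Algorithm

We describe distributions over policies by their marginals, choose a regularizer on these marginals, and bound the regret of the resulting algorithm.

### 4.1 From Expert Weights to Marginals

Let $\mathcal Z$ be the polytope of nonnegative arrays $z=(z_i^{\ell,f})$, indexed by $f\in F$, $\ell\in f([T])$ and $i\in[K]$, such that

$$w_f:=\sum_{i}z_i^{\ell,f}\ \text{ does not depend on }\ell,\qquad \sum_f w_f=1.$$

Here $w_f$ is the probability of following pattern $f$, and $z_i^{\ell,f}$ is the probability of following $f$ and assigning arm $i$ to label $\ell$. A policy $\pi=\theta\circ f$ is represented by the array $z^\pi$ with $z_{\theta(\ell)}^{\ell,f}=1$ for every $\ell$ and zeros elsewhere.

The algorithm is named after the Bose–Einstein entropy

$$H(x)=(1+x)\ln(1+x)-x\ln x,\qquad H(0)=0.$$

Set $\phi(x)=-H(Kx)/K$. Then

$$\phi'(x)=-\ln\Big(1+\frac1{Kx}\Big),\qquad \phi''(x)=\frac1{x(1+Kx)}. \tag{2}$$

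Below $1/K$, the function $\phi$ has the curvature of $x\ln x$. Above $1/K$ it is flatter, which is affordable because the reward estimates of frequently played arms have small variance. Our regularizer is

$$\Psi(z)=\sum_{f\in F}\Big[w_f\ln w_f+\sum_{\ell\in f([T])}\psi(z^{\ell,f})\Big],\qquad \psi(v)=\sum_{i=1}^K\phi(v_i)-\phi\Big(\sum_{i=1}^Kv_i\Big).$$

> **Algorithm 1: Periodic BE.** Set $\eta=2\sqrt{D(F)/(KT)}$. For $t=1,\dots,T$:
>
> 1. Let $z(t)$ minimize $V_t=\Psi+\eta\sum_{s<t}Y_s$ over $\mathcal Z$.
> 2. Draw $a(t)$ with probabilities $p_i(t)=\sum_f z_i^{f(t),f}(t)$.
> 3. Form the loss estimates $\hat y_i(t)=\mathbf 1\{a(t)=i\}\,(1-x_i(t))/p_i(t)$.
> 4. Define the linear function $Y_t(z)=\sum_{f}\sum_i z_i^{f(t),f}\,\hat y_i(t)$.

Replacing $\phi(x)$ by $x\ln x$ would give exponential weights over the pairs $(f,\theta)$, which is Periodic EXP4 written with losses.

### 4.2 Memory and Running Time Costs

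The state of the algorithm consists of $K\sum_fP_f$ cumulative loss estimates. Step 1 is a convex program in that many variables. Appendix A.3 shows that inverse-polynomial accuracy suffices, so each step takes time polynomial in $K$, $P_1$, $|F|$ and $\log T$. This is more expensive than the $O(K|F|)$ update in [1].

### 4.3 Regret of Periodic BE

The analysis uses two properties of $\Psi$, proved in Appendix A.1. First, at every step, $\Psi$ is at least as curved as the sum of $\phi$ over the coordinates used at that step. By (2), the variance term in the regret is then at most $\sum_i(1+Kp_i)=2K$. Second, the range of $\Psi$ is small. A pattern of weight $w$ contributes at most about $w\min\{\ln K,\,1+\ln(1/w)\}$ for each of its labels, so a cost of $\ln K$ per label arises only if the weight is spread over many patterns. Appendix A.2 combines these properties.

**Theorem 1.** *For every set $F$ of patterns and every adaptive adversary, Periodic BE satisfies*

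$$R_F(T)\le4\sqrt{KT\,D(F)}.$$

*In particular, if every pattern has at most $P$ labels, then*

$$R_F(T)\le4\sqrt{PKT\ln\min\{K,|F|+1\}+KT\ln|F|}.$$

## 5 Lower Bounds

Naming the best pattern takes only $\log|F|$ bits, and a player who knows it has regret $O(\sqrt{PKT})$. To force a factor that grows like $P\log|F|$ under the square root, the adversary must keep these few bits secret. We arrange that the player observes fair coin flips whichever pattern the adversary uses.

### 5.1 Hiding a Policy

Rewards in this section are binary. Let $\xi_t=2x_{a(t)}(t)-1$, and call $(a(s),\xi_s)_{s<t}$ the *history* at step $t$. Fix an algorithm. Let $E_0$ and $\Pr_0$ refer to the experiment in which each $\xi_t$ is a fair sign, independent of the history and of $a(t)$.

A *scheme* with threshold $C\ge1$ consists of:

- a partition of $[T]$ into *cells*;
- a finite set $\Omega$ of *states*, each with a policy $\pi_\omega:[T]\to[K]$;
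- *biases* $g_t(\omega,i)\in[-\frac12,\frac12]$, which are functions of the history at step $t$.

Its likelihood ratios and their average are

$$L_t(\omega)=\prod_{s<t,\ s\text{ in the cell of }t}\big(1+g_s(\omega,a(s))\,\xi_s\big),\qquad S_t=\operatorname{avg}_\omega L_t(\omega).$$

We impose two conditions. The biases at step $t$ must all vanish if $S_t>C$. Also, $\Pi_F$ must contain every policy that, on each cell, is constant or agrees with some $\pi_\omega$.

**Lemma 2.** *For every algorithm and every scheme, there is an adaptive adversary for which*

$$R_F(T)\ge\frac1{4C}\sum_{t=1}^T E_0\Big[\operatorname{avg}_\omega L_t(\omega)\Big(g_t(\omega,\pi_\omega(t))-\operatorname{avg}_i g_t(\omega,i)\Big)\Big].$$

The proof, in Appendix A.4, adds one more state whose biases cancel the posterior mean of the others. Since $E_0$ does not depend on the scheme, we can build one scheme for each pattern and average the resulting bounds.

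### 5.2 Lower Bound for Every Set of Periods

Take the $j$ largest periods. For each of them, the hidden state of a residue class is its good arm. Most pairs of distinct periods have a large least common multiple, so their likelihood ratios are nearly uncorrelated. An arm that is promising for one period is then ordinary for most others, and the player cannot focus her exploration for all periods at once. Appendix A.5 makes this precise.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. For all $K\ge2$, $T\ge1$, and every set $F$ of periods $T\ge\tau_1>\dots>\tau_M\ge1$,*

$$R_F^*(T)\ge c\min\Big\{T,\ \sqrt{KT\max_j\tau_j\ln\min\{K,j+1\}}\Big\}.$$

### 5.3 Lower Bound for the Generalized Periodic Setting

There are only $P$ periods of size at most $P$, so large sets of patterns need a different construction. We group the arms into pairs, and let the pattern say when to switch between the two arms of a hidden pair. The proof is in Appendix A.6.

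**Theorem 4.** *There is a universal constant $c>0$ with the following property. For all $K,P\ge2$ and $M,T\ge1$, some set $F$ of at most $M$ patterns, each with at most $P$ labels, has*

$$R_F^*(T)\ge c\min\Big\{T,\ \sqrt{PKT\ln\min\{K,M+1\}+KT\ln M}\Big\}.$$

### 5.4 Analysis of Bounds

Theorem 1 and the trivial bound $T$ match Theorem 4. They also match Theorem 3. Indeed, a set of periods has $|F|\le\tau_1$, so $\ln|F|\le\tau_1\ln2\le\Lambda(F)$ and $D(F)\le2\Lambda(F)$.

**Corollary 5.** *Up to universal constants, the bound in Theorem 3 is the minimax regret of the given set of periods. The bound in Theorem 4 is, up to universal constants, the largest minimax regret of a set of at most $M$ patterns with at most $P$ labels each.*

The table compares orders of growth for large $T$. The last three rows concern the hardest set of at most $M$ patterns.

| Setting | Lower bound in [1] | Upper bound in [1] | Minimax regret |
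|---|---|---|---|
| Periods $1,\dots,P$ | $\sqrt{PKT}$ | $\sqrt{PKT\log K}$ | $\sqrt{PKT\log\min\{K,P\}}$ |
| $2\le M\le K$ | $\sqrt{PKT}$ | $\sqrt{PKT\log K}$ | $\sqrt{PKT\log M}$ |
| $M,P\ge K$ | $\sqrt{KT(P+\frac{\log M}{\log K})}$ | $\sqrt{KT(P\log K+\log M)}$ | $\sqrt{KT(P\log K+\log M)}$ |
| $P=2,\ M=2^K$ | $\sqrt{KT}$ | $K\sqrt T$ | $K\sqrt T$ |

Corollary 5 also shows when uncertainty about the period is free. If $\tau_j=O(\tau_1/\log(j+1))$, as holds for any geometrically spaced periods with a fixed ratio, then the whole set costs only a constant factor more than its largest period.

## 6 Conclusion

We have determined the minimax periodic regret in the model of [1], both for the hardest sets of patterns and for each set of periods. One polynomial-time algorithm is optimal in all these cases.

Our lower bounds use the adaptivity that the model allows, whereas the weaker lower bounds in [1] need only an oblivious adversary. The exact rate against oblivious adversaries remains open. We have also not tested whether the improved guarantee leads to better network selection in simulations.

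## A Appendix: Theoretical Results and Proofs

### A.1 Properties of the Regularizer

Let $\Phi_t(z)=\sum_f\sum_i\phi(z_i^{f(t),f})$.

**Lemma 6.** *For every $t$, the function $\Psi-\Phi_t$ is convex on $\mathcal Z$. In particular, $\Psi$ is convex.*

*Proof.* Let $v\in(0,\infty)^K$ and $w=\sum_iv_i$. By (2),

$$\sum_i\frac1{\phi''(v_i)}=w+K\sum_iv_i^2\le w+Kw^2=\frac1{\phi''(w)}.$$

For every direction $e\in\mathbb R^K$, Cauchy–Schwarz therefore gives $\phi''(w)(\sum_ie_i)^2\le\sum_i\phi''(v_i)e_i^2$. Thus $\psi$ is convex on the open orthant, and by continuity on the closed one. Now

$$\Psi(z)-\Phi_t(z)=\sum_f\Big[w_f\ln w_f-\phi(w_f)+\sum_{\ell\ne f(t)}\psi(z^{\ell,f})\Big],$$

and $w\ln w-\phi(w)$ is convex because $\phi''(w)\le1/w$. ∎

**Lemma 7.** *We have $\Psi(z^\pi)=0$ for every $\pi\in\Pi_F$, and $\Psi\ge-4D(F)$ on $\mathcal Z$.*

*Proof.* The first claim holds because $\psi$ vanishes at zero and at the standard basis vectors.

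For the second, Jensen's inequality gives $\sum_i\phi(z_i^{\ell,f})\ge K\phi(w_f/K)=-H(w_f)$. Hence

$$-\Psi(z)\le\ln|F|+\sum_fP_f\,G(w_f),\qquad G(w):=H(w)-\frac{H(Kw)}K.$$

For $r>0$, direct calculation gives

$$G'(r)=\ln\Big(1+\frac{K-1}{1+Kr}\Big)\le\ln\min\Big\{K,1+\frac1r\Big\},$$

$$G(r)-rG'(r)=\ln(1+r)-\frac{\ln(1+Kr)}K\le r.$$

Since $G'$ is decreasing, $G$ lies below its tangents. The tangent at $r_j=1/(j(j+2))$, where $1+1/r_j=(j+1)^2$, gives

$$G(w)\le r_j+2w\ln\min\{K,j+1\}.$$

Apply this to the pattern with the $j$-th largest number of labels. Since $\sum_{j\ge1}r_j=3/4$ and $\Lambda(F)\ge P_1\ln2$,

$$\sum_fP_fG(w_f)\le\tfrac34P_1+2\Lambda(F)\le4\Lambda(F).\qquad∎$$

### A.2 Regret of Periodic BE

We prove Theorem 1. Write $d(y,x)=\phi(y)-\phi(x)-\phi'(x)(y-x)$.

**Growth around the minimizer.** By Lemma 6, $U=V_t-\Phi_t$ is convex. For $z\in\mathcal Z$ and $0<\delta<1$, the optimality of $z(t)$ and the convexity of $U$ give

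$$0\le U(z)-U(z(t))+\frac{\Phi_t\big(z(t)+\delta(z-z(t))\big)-\Phi_t(z(t))}{\delta}.$$

First take $z$ with all coordinates positive. Since $\phi'(0+)=-\infty$, letting $\delta\to0$ shows that every $z_i^{f(t),f}(t)$ is positive. In particular, $p_i(t)>0$. For arbitrary $z\in\mathcal Z$, the same limit now gives

$$V_t(z)-V_t(z(t))\ge\sum_{f,i}d\big(z_i^{f(t),f},\,z_i^{f(t),f}(t)\big). \tag{3}$$

**One step.** For $x>0$ and $y,b\ge0$, we claim that

$$d(y,x)+b(y-x)\ge-\tfrac12b^2x(1+Kx). \tag{4}$$

If $y\ge x$, the left side is nonnegative. If $y<x$, then $d(y,x)\ge\frac12\phi''(x)(y-x)^2$ because $\phi''$ is decreasing, and minimizing the resulting quadratic gives (4).

Combine (3) with (4) for $b=\eta\hat y_i(t)$, and use $\sum_f(z_i^{f(t),f}(t))^2\le p_i(t)^2$. This yields

$$\min V_{t+1}\ge\min V_t+\eta Y_t(z(t))-\frac{\eta^2}2\sum_i\hat y_i(t)^2\,p_i(t)\big(1+Kp_i(t)\big).$$

**Summation.** Fix $\pi\in\Pi_F$. By Lemma 7, $\min V_1\ge-4D(F)$ and $\min V_{T+1}\le\eta\sum_tY_t(z^\pi)$. Therefore

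$$\sum_t\big(Y_t(z(t))-Y_t(z^\pi)\big)\le\frac{4D(F)}\eta+\frac\eta2\sum_{t,i}\hat y_i(t)^2\,p_i(t)\big(1+Kp_i(t)\big). \tag{5}$$

Here $Y_t(z(t))=1-x_{a(t)}(t)$ and $Y_t(z^\pi)=\hat y_{\pi(t)}(t)$. Given the past and the rewards at step $t$, the estimate $\hat y_i(t)$ has mean $1-x_i(t)$ and second moment at most $1/p_i(t)$. Taking expectations in (5) and using $\sum_i(1+Kp_i(t))=2K$, we obtain

$$R_F(T)\le\frac{4D(F)}{\eta}+\eta KT=4\sqrt{KT\,D(F)}.\qquad∎$$

### A.3 Approximate Minimization

Let $\delta=1/(KT)$. Suppose that $\tilde z\in\mathcal Z$ minimizes $V_t$ to within $\delta^2/(2(K+1)|F|)$. On $(0,1]$ we have $\phi''\ge1/(K+1)$. So (3) and Cauchy–Schwarz give $|\sum_f\tilde z_i^{f(t),f}-p_i(t)|\le\delta$ for every $i$.

In steps 2 and 3, use the probabilities

$$\tilde p_i=\frac{\delta+\sum_f\tilde z_i^{f(t),f}}{1+K\delta}\ \ge\ \frac{p_i(t)}{1+1/T}.$$

Inequality (5) holds for any nonnegative estimates, and the new estimates are still unbiased. The bound on their second moments grows by a factor of $1+1/T$. The total variation distance between $\tilde p$ and $p(t)$ is at most $1/T$. The regret bound therefore grows by at most $\eta K+1$, which does not change its order.

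The estimates are at most $K(T+1)$, so $V_t$ is an explicit convex function with polynomially bounded range on $\mathcal Z$. The ellipsoid method [16] reaches the required accuracy in the time stated in Section 4.2.

### A.4 Hiding a Policy

*Proof of Lemma 2.* Let $\rho=1/(2C)$, and add a state $\bot$. If $S_t>C$, set $g_t(\bot,i)=0$. Otherwise set

$$g_t(\bot,i)=-\frac{\rho\operatorname{avg}_{\omega\in\Omega}L_t(\omega)g_t(\omega,i)}{1-\rho S_t}.$$

In the second case $\rho S_t\le1/2$, so $|g_t(\bot,i)|\le1/2$. Define $L_t(\bot)$ by the same product as for the other states. We claim that

$$\rho S_t+(1-\rho)L_t(\bot)=1, \tag{6}$$

$$\rho\operatorname{avg}_{\omega\in\Omega}L_t(\omega)g_t(\omega,i)+(1-\rho)L_t(\bot)g_t(\bot,i)=0\quad\text{for all }i. \tag{7}$$

Equation (6) holds at the first step of a cell. At any step, (6) implies (7) by the definition of $g_t(\bot,i)$. In turn, (7) with $i=a(t)$ shows that (6) remains true after the factors of step $t$ are included. The claim follows by induction.

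The adversary draws a state independently for each cell. The state is $\bot$ with probability $1-\rho$, and is otherwise uniform on $\Omega$. At a step $t$ whose cell has state $\omega$, arm $i$ receives a fresh Bernoulli reward with mean $(1+g_t(\omega,i))/2$.

Given the states, the probability of a history is its probability under $\Pr_0$ multiplied by one likelihood ratio for each cell. For a fixed history, each ratio depends only on the state of its own cell, and its prior mean is $1$ by the induction above. Two conclusions follow:

- The history has law $\Pr_0$.
- Given the history at step $t$, the current cell has state $\omega\in\Omega$ with probability $\rho L_t(\omega)/|\Omega|$, and state $\bot$ with probability $(1-\rho)L_t(\bot)$.

By (7), every arm has mean reward $1/2$ given the history. The player therefore earns $T/2$ in expectation.

Define a policy $\pi$ before play begins. On a cell with state $\omega\in\Omega$, it follows $\pi_\omega$. On a cell with state $\bot$, it plays one arm, drawn uniformly and independently. Then $\pi\in\Pi_F$. Using (7) for the state $\bot$,

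$$E[x_{\pi(t)}(t)]=\frac12+\frac\rho2E_0\Big[\operatorname{avg}_{\omega\in\Omega}L_t(\omega)\Big(g_t(\omega,\pi_\omega(t))-\operatorname{avg}_ig_t(\omega,i)\Big)\Big].$$

The stated bound thus holds on average over the states and $\pi$. Fix a realization of both for which the expected regret is at least this average. This gives one adversary and one fixed policy, as pseudo-regret requires. ∎

We record one more fact. Every scheme has $E_0L_t(\omega)=1$, since each factor has conditional mean $1$.

**Lemma 8.** *Suppose that $L_t(\omega)\le A$ always, and that for each step and arm at most one state has a nonzero bias. Then*

$$E_0\big[S_t\mathbf 1\{S_t>C\}\big]\le\frac{1+A/|\Omega|}C.$$

*Proof.* For $\omega\ne\omega'$, at most one of the two likelihood ratios changes at any step, so $E_0[L_t(\omega)L_t(\omega')]=1$. Also, $E_0[L_t(\omega)^2]\le A$. Hence $E_0[S_t^2]\le1+A/|\Omega|$. Finally, $S_t\mathbf 1\{S_t>C\}\le S_t^2/C$. ∎

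### A.5 Lower Bound for Every Set of Periods

We prove Theorem 3. Fix an algorithm and an index $j$. Let $F'$ consist of the patterns with periods $\tau_1,\dots,\tau_j$, and set

$$B=\lceil T/\tau_j\rceil,\quad m=\min\{K,j\}^{1/7},\quad\lambda=1+\ln m,\quad C=60,\quad\epsilon=\min\Big\{\frac12,\sqrt{\frac{K\lambda}{4CB}}\Big\}.$$

Each label of each pattern in $F'$ occurs at most $B$ times. Note that $\lambda\le m\le K$.

**Most pairs of periods overlap little.** Call an ordered pair $(\tau,\tau')$ of periods in $F'$, possibly equal, *close* if $\operatorname{lcm}(\tau,\tau')<m^3\tau_j$. For a close pair, the least common multiple equals $\alpha\tau=\alpha'\tau'$ for positive integers $\alpha,\alpha'<m^3$. Each $\tau$ is therefore close to at most $m^6$ periods. The fraction of close pairs is at most $m^6/j\le1/m$.

If a pair is not close, then for every $t$, the number of earlier steps that share both labels with $t$ is at most

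$$T/\operatorname{lcm}(\tau,\tau')\le B/m^3. \tag{8}$$

**The schemes.** For $f\in F'$, $\ell\in f([T])$ and $u\in[K]$, we define weights $W_t(f,\ell,u)$ from the history, starting with $W_1=1$. Put

$$L_t^f(u)=W_t(f,f(t),u),\qquad S_t^f=\operatorname{avg}_uL_t^f(u),\qquad Q_t(u)=\operatorname{avg}_{f\in F'}L_t^f(u).$$

Let $I_t(f,u)$ be the indicator that all three of the following conditions hold:

$$S_t^f\le C,\qquad Q_t(u)\le C,\qquad L_t^f(u)\le8m. \tag{9}$$

At step $t$, for each $f$, multiply the weight of $(f,f(t),a(t))$ by $1+\epsilon I_t(f,a(t))\xi_t$. Leave the other weights unchanged. Under $\Pr_0$, each weight is a positive martingale with mean $1$, and it never exceeds $12m$.

The scheme for $f$ has the label classes of $f$ as its cells, $\Omega=[K]$, the constant policies $\pi_u\equiv u$, and biases

$$g_t(u,i)=\epsilon I_t(f,u)\mathbf 1\{i=u\}.$$

It satisfies both conditions of Section 5.1, and its likelihood ratios are $L_t^f(u)$. Average Lemma 2 over $f\in F'$ and use $1-1/K\ge1/2$. For some adversary,

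$$R_F(T)\ge\frac{\epsilon}{8C}\sum_t\operatorname{avg}_{f,u}E_0\big[L_t^f(u)I_t(f,u)\big]. \tag{10}$$

Without the indicators, the sum in (10) would equal $T$. We bound the amount lost to each condition in (9).

**First condition.** Lemma 8 with $A=12m\le12K$ gives

$$\operatorname{avg}_{f,u}E_0\big[L_t^f(u)\mathbf 1\{S_t^f>C\}\big]\le13/C. \tag{11}$$

**Second condition.** Fix $t$ and $f,f'\in F'$. Follow the product $W_s(f,f(t),u)\,W_s(f',f'(t),u)$ as $s$ runs from $1$ to $t$. Its expectation can increase only at a step $s$ that shares both labels with $t$. At such a step, both weights change only if $a(s)=u$ and both are at most $8m$. The increase is therefore at most $64m^2\epsilon^2\Pr_0(a(s)=u)$.

For a pair that is not close, (8) now gives

$$\operatorname{avg}_uE_0\big[L_t^f(u)L_t^{f'}(u)\big]\le1+\frac{64m^2\epsilon^2}K\cdot\frac B{m^3}\le1+\frac{16\lambda}{Cm}\le2.$$

For a close pair, the same quantity is at most $12m$. Averaging over pairs gives $\operatorname{avg}_uE_0[Q_t(u)^2]\le14$. Hence

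$$\operatorname{avg}_{f,u}E_0\big[L_t^f(u)\mathbf 1\{Q_t(u)>C\}\big]=\operatorname{avg}_uE_0\big[Q_t(u)\mathbf 1\{Q_t(u)>C\}\big]\le14/C. \tag{12}$$

**Third condition.** Let $h(x)=x\ln x-x+1$. This function is convex and nonnegative, with $h(1)=0$. For $x>8m$ we have $h(x)\ge\lambda x$, because $\ln8>2$. For a fair sign $\xi$, the inequality $\ln(1+y)\le y$ gives

$$E\big[h(x(1+\epsilon\xi))\big]-h(x)=x\,E\big[(1+\epsilon\xi)\ln(1+\epsilon\xi)\big]\le\epsilon^2x.$$

Given the history and $a(t)$, the expected increase of $\sum_{f,\ell,u}h(W_t(f,\ell,u))$ at step $t$ is thus at most

$$\epsilon^2\sum_{f\in F'}L_t^f(a(t))\,I_t(f,a(t))\le\epsilon^2jC.$$

The last inequality holds because all the indicators vanish when $Q_t(a(t))>C$. Summing over the steps,

$$\sum_{f,\ell,u}E_0\,h(W_{T+1}(f,\ell,u))\le\epsilon^2jCT.$$

Each process $h(W_t(f,\ell,u))$ is a nonnegative submartingale, and each label occurs at most $B$ times. Therefore

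$$\sum_t\operatorname{avg}_{f,u}E_0\big[L_t^f(u)\mathbf 1\{L_t^f(u)>8m\}\big]\le\frac B{\lambda jK}\cdot\epsilon^2jCT\le\frac T4. \tag{13}$$

**Conclusion.** By (11)–(13), the sum in (10) is at least $T(1-\frac{27}{60}-\frac14)\ge T/4$. So $R_F^*(T)\ge\epsilon T/(32C)$. Since $B\le2T/\tau_j$ and $\lambda\ge\frac17\ln\min\{K,j+1\}$,

$$\epsilon T\ge\min\Big\{\frac T2,\ \sqrt{\frac{KT\tau_j\ln\min\{K,j+1\}}{56C}}\Big\}.$$

Maximizing over $j$ proves Theorem 3. ∎

### A.6 Lower Bound for the Generalized Periodic Setting

For integers $J,n\ge1$, split $[T]$ into $J$ *groups*, and split each group into $n$ *blocks*. Choose these so that every block has at most $B=\lceil T/(Jn)\rceil$ steps. Empty blocks are allowed. Let step $t$ lie in block $b(t)\in[n]$ of group $q(t)\in[J]$.

For $\sigma\in\{\pm1\}^n$, define the pattern

$$f_\sigma(t)=\big(q(t),\sigma_{b(t)}\big).$$

Let $F_{J,n}$ be the set of these patterns. Each has at most $2J$ labels. Since $\sigma$ and $-\sigma$ give the same pattern, $|F_{J,n}|\le2^{n-1}$.

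**Lemma 9.** *If $J=1$ or $2^n\le2K$, then $R^*_{F_{J,n}}(T)\ge c'\min\{T,\sqrt{JnKT}\}$ for a universal constant $c'>0$.*

*Proof.* Fix an algorithm. Let $k=\lfloor K/2\rfloor\ge K/3$, and give $2k$ of the arms the names $(u,e)$, where $u\in[k]$ and $e\in\{\pm1\}$. Set

$$\epsilon=\min\Big\{\frac14,\sqrt{\frac k{64B}}\Big\}.$$

If $T\le Jn$, then $B=1$ and $\epsilon\ge1/8$. Otherwise $B\le2T/(Jn)$. In both cases it suffices to prove a lower bound of a universal constant times $\epsilon T$.

**Random walks.** For each block and each pair $u$, keep a number $\beta_t(q,b,u)$, initially zero. Abbreviate $\beta_t(u)=\beta_t(q(t),b(t),u)$, and let $O_t(u)=\mathbf 1\{|\beta_t(u)|\le1/4\}$. If $a(t)=(u,e)$, add $\epsilon e\,\xi_tO_t(u)$ to the number for the current block and the pair $u$. Nothing else changes. All these numbers stay in $[-1/2,1/2]$.

Under $\Pr_0$ they are martingales, and at most one moves at each step. Thus $\sum_uE_0[\beta_t(u)^2]\le\epsilon^2B$, and Chebyshev's inequality gives

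$$\operatorname{avg}_uE_0[O_t(u)]\ge1-16\epsilon^2B/k\ge3/4. \tag{14}$$

**Biases.** Define

$$\bar g_t\big(\sigma,u,(u,e)\big)=\frac{\epsilon e\,\sigma_{b(t)}O_t(u)}{1+\sigma_{b(t)}\beta_t(u)},$$

and let $\bar g_t(\sigma,u,i)=0$ for every arm $i$ outside pair $u$. These biases have absolute value at most $1/3$, and they satisfy

$$\operatorname{avg}_i\bar g_t(\sigma,u,i)=0,\qquad\bar g_t\big(\sigma,u,(u,\sigma_{b(t)})\big)\ge\tfrac45\epsilon\,O_t(u). \tag{15}$$

The factor $1+\bar g_t(\sigma,u,a(t))\xi_t$ is the ratio of the values of $1+\sigma_{b(t)}\beta(q(t),b(t),u)$ after and before step $t$. The product of these factors over the earlier steps of the current group therefore telescopes to

$$\bar L_t(\sigma,u)=\prod_{b=1}^n\big(1+\sigma_b\,\beta_t(q(t),b,u)\big).$$

In particular, $\bar L_t(\sigma,u)\le2^n$, and $\operatorname{avg}_\sigma\bar L_t(\sigma,u)=1$ for every history. By (14),

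$$\operatorname{avg}_{\sigma,u}E_0\big[\bar L_t(\sigma,u)O_t(u)\big]\ge3/4. \tag{16}$$

**The case $J=1$.** Use one cell, the states $(\sigma,u)$, the policies $\pi_{\sigma,u}(t)=(u,\sigma_{b(t)})$, and the biases $\bar g$. Then $S_t=1$ always, so this is a scheme with $C=1$. Lemma 2, (15) and (16) give regret at least

$$\tfrac14\cdot\tfrac45\cdot\tfrac34\,\epsilon T=\tfrac3{20}\epsilon T.$$

**The case $2^n\le2K$.** Let $C=28$ and $\bar S_t^\sigma=\operatorname{avg}_u\bar L_t(\sigma,u)$. Let $A_t^\sigma$ be the indicator that $\bar S_s^\sigma\le C$ at every step $s\le t$ of the current group.

For each $\sigma$, take the groups as cells, $\Omega=[k]$, the policies $\pi_u(t)=(u,\sigma_{b(t)})$, and the biases $g_t(u,i)=A_t^\sigma\,\bar g_t(\sigma,u,i)$. A policy that, on each group, is constant or follows some $\pi_u$ is constant on each label class of $f_\sigma$.

If $A_t^\sigma=1$, then $L_t(u)=\bar L_t(\sigma,u)$. If $A_t^\sigma=0$, the likelihood ratios are frozen at the first step where their average exceeded $C$. Hence $A_t^\sigma=\mathbf 1\{S_t\le C\}$, and we have a valid scheme.

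Both $\bar S_t^\sigma$ and $S_t$ have mean $1$ under $\Pr_0$, and they agree when $A_t^\sigma=1$. Also $L_t(u)\le2^n\le6k$. Lemma 8 therefore gives

$$E_0\big[\bar S_t^\sigma(1-A_t^\sigma)\big]=E_0\big[S_t\mathbf 1\{S_t>C\}\big]\le7/28=1/4.$$

Subtracting this from (16),

$$\operatorname{avg}_{\sigma,u}E_0\big[\bar L_t(\sigma,u)O_t(u)A_t^\sigma\big]\ge1/2.$$

Average Lemma 2 over $\sigma$ and use (15). For some adversary, the regret is at least

$$\frac1{4C}\cdot\frac45\cdot\frac12\,\epsilon T=\frac{\epsilon T}{280}.\qquad∎$$

*Proof of Theorem 4.* We apply Lemma 9 with two choices of parameters.

1. Take $J=\lfloor P/2\rfloor$ and $n=1+\lfloor\log_2\min\{K,M\}\rfloor$. Then $2^n\le2K$ and $Jn\ge\frac13P\ln\min\{K,M+1\}$.
2. Take $J=1$ and $n=1+\lfloor\log_2M\rfloor$. Then $Jn\ge\ln M$.

Each choice gives at most $2^{n-1}\le M$ patterns with at most $P$ labels. For the better of the two,

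$$Jn\ge\tfrac14\big(P\ln\min\{K,M+1\}+\ln M\big),$$

and the theorem follows. ∎
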